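# How Much Luck Matters: The Number and Identity of Winning Nodes in Over-parameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a wide ReLU student learns a small teacher, some student nodes converge to teacher nodes and the others fade out. Tian, Jiang, Gong and Morcos (2019) proposed that the winners are the nodes that started closest to the teacher, and that a few of them take everything. Their theorems assume that the winners are already in place. We determine the outcome from random initialization, for two-layer networks whose teacher nodes may overlap arbitrarily. Let $n$ be the width, $d$ the input dimension, and $\eta$ the ratio of fan-in to fan-out learning rates. With an arbitrarily small fixed $\ell_1$ penalty, or with nonnegative fan-outs and no penalty, gradient flow recovers the teacher exactly, and each teacher node is shared by
$$\Theta\big(n^{1/d}\,\eta^{(d-1)/(2d)}\big)$$
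winners. All but a small fraction of them have an initial rank of the same order. The law holds over the whole range from $\Theta(1)$ to $\Theta(n)$ winners, and gives $\Theta(n^{1/d})$ for equal learning rates. It follows from an implicit bias: the whole trajectory is only a constant factor longer than the distance from the initialization to the nearest global minimizer.

## 1 Introduction

Over-parameterized networks often end training with most of their nodes unused. Which nodes survive? How many are there? Is the outcome decided at initialization?

Tian, Jiang, Gong and Morcos [1] studied these questions in the teacher-student setting. In their picture, student nodes compete to explain teacher nodes. A few lucky nodes with a large initial overlap win, and the fan-out weights of the rest vanish. They used this picture to interpret implicit regularization, flat minima and lottery tickets [2]. Their two-layer theorem assumes that teacher nodes barely overlap, that one student node starts near each teacher node, and that all remaining nodes are well separated. In a wide random student, however, many nodes start near each teacher node, so the competition itself was left unanalyzed.

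In this paper we solve this competition, up to constant factors, for two-layer ReLU networks. Our main result (Theorem 2) has the following consequences.

**Luck.** All but a small fraction of the winners, counted by number or by weight, come from the top of the initial ranking. For equal learning rates their median rank is $\Theta(n^{1/d})$ out of $n$. Selection by initial overlap was known for orthogonal teachers and activations with information exponent above two [3], which excludes ReLU. For ReLU, a winner can be designated by unbalancing the scales of the nodes [4]. Here all nodes are treated alike.

**Winner-take-all.** For equal learning rates, the fraction of winners tends to zero but their number tends to infinity. Every single node's share of a teacher node tends to zero. A bounded number of winners appears when $\eta$ is as small as $n^{-2/(d-1)}$. This quantifies the many-to-one mappings that were left open in [1] and observed in [5].

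**Over-parameterization.** Earlier global results show that wide students converge, but do not say which nodes win or how many. They concern infinite width [6], a regularized optimum assumed to be nondegenerate [7], orthogonal teachers [8], one-dimensional targets with a slow first layer [9], or algorithms with a separate convex stage [10, 11]. We analyze one flow on one fixed objective, from random initialization to its limit.

**Implicit regularization.** Our objective takes the same value on all the ways of splitting a teacher node among student nodes, so the choice among them is made by the dynamics. We show that the flow reaches a nearly closest minimizer along a nearly shortest path. Such statements were known when the Jacobian is well conditioned [12]. Here the Jacobian degenerates, because the winners merge.

**Lottery tickets.** The winners, rewound to their initial values and trained alone, recover the teacher again. In the winner-take-all regime, redrawing their weights slows training by a power of $n$ (Theorem 3).

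The proofs build on three earlier ideas. The split into a convex stage and a local stage follows Chizat [7]. The dual certificate comes from super-resolution [13] and was used for ReLU teachers in [11]. The local descent direction and the decomposition of the residual adapt those of Zhou, Ge and Jin [10]. Their gradient inequality has Łojasiewicz exponent one, which does not bound the length of the trajectory. The new step is a bound on that length with the optimal dependence on $n$ and $\eta$.

## 2 Mathematical Framework

**Notation.** Let $d\ge2$ and $D=d-1$. Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, and put $\sigma_w(x)=\max(w\cdot x,0)$. The teacher and the student are
$$f^*=\sum_{i=1}^m v_i^*\sigma_{w_i^*},\qquad f=\sum_{j=1}^n v_j\sigma_{w_j}.$$
Fan-out weights $v_i^*\neq0$ and $v_j$ lie in $\mathbb R^p$. Fan-in weights lie on $\mathbb S$, as in [1], where this models BatchNorm. We write $a_i^*=|v_i^*|$, $e_i=v_i^*/a_i^*$, $a_j=|v_j|$ and $\Theta=(V,W)$.

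**Inputs.** We assume that $\mathbb E|g(x)|^2=\int_{\mathbb S}|g|^2\pi$ for all positively homogeneous $g$ of degree one, where the density $\pi$ is bounded above and away from zero. Every nondegenerate Gaussian qualifies. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb S,\pi)$.

**Assumption 1 (No flips).** The $w_i^*$ are pairwise non-parallel, and no nontrivial nonnegative combination of the matrices $e_iw_i^{*\top}$ vanishes.

The second condition holds if the $w_i^*$ are linearly independent, if the $v_i^*$ are, and for almost every teacher with $m\le dp$. If it fails, the identity $\sigma_w-\sigma_{-w}=w\cdot x$ lets us move weight from the $w_i^*$ to the $-w_i^*$ without changing the function or the total weight. We make no assumption of small overlap.

**Objective.** Let $E=f-f^*$ and
$$J(\Theta)=\|E\|+\sum_j\Omega(v_j).$$
We treat two settings together.

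* **Signed.** $\Omega(v)=\lambda|v|$ with any fixed $\lambda\in(0,\lambda_0]$, where $\lambda_0>0$ depends only on the teacher and $\pi$. This is the square-root lasso objective [14]. The penalty causes no bias: all minimizers have $f=f^*$ (Lemma 3).
* **Nonnegative.** $p=1$ and all $v_i^*>0$. There is no penalty ($\lambda=0$), and $\Omega$ is the indicator of the constraint $v\ge0$.

**Dynamics.** Let $P_w^\perp=I-ww^\top$. The gradient flow is
$$\dot v_j=-\phi(w_j)-z_j,\qquad \dot w_j=-\eta P^\perp_{w_j}\nabla(v_j\cdot\phi)(w_j),\qquad \phi(w)=\int_{\mathbb S}\xi\,\sigma_w\,\pi. \tag{1}$$
Here $z_j\in\partial\Omega(v_j)$ and $\xi=E/\|E\|$. If $E=0$, then $\xi$ may be any function with $\|\xi\|\le1$. Absolutely continuous solutions exist by the standard theory of differential inclusions [15], and our results apply to every solution.

In the nonnegative setting, (1) is a time change of projected gradient flow on the ordinary squared loss. All conclusions that do not mention time therefore hold for that flow too.

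**Recovery.** We say that the student *recovers the teacher* if $\Theta(t)$ converges, the limit has $f=f^*$, and each node ends in one of two states:

* $v_j=0$; or
* $w_j=w_i^*$ for some $i$, and $v_j$ is a positive multiple of $v_i^*$.

The nodes in the second state form the set $\mathcal W_i$ of *winners* for teacher node $i$.

Constants $c,C,\dots$ may depend on the teacher (including $d$), on $\pi$ and $\lambda$, and on a failure probability $\delta$. They never depend on $n$, $\eta$ or $t$.

## 3 Analysis on the Dynamics

### 3.1 Students that contain lucky nodes

We begin with a deterministic statement.

**Theorem 1 (Lucky nodes suffice).** There are constants $r_1,K_0>0$ with the following property. Let $K\ge\max(1,K_0\sqrt\eta)$ be an integer. Suppose that at least $K$ student nodes start within distance $r_1$ of each teacher node, and that initially $\sum_ja_j\le1$ and $\sum_ja_j^2\le1/K$. Then the student recovers the teacher.

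All proofs are in the Appendix. In contrast to Theorem 5 of [1], the other student nodes may be arbitrarily many and arbitrarily placed. For this reason the theorem cannot say who wins.

### 3.2 Over-parameterization and random initialization

Now let the $w_j(0)$ be independent and uniform on $\mathbb S$. Let $|v_j(0)|\le1/n$, for example $v_j(0)=0$. The *rank* of node $j$ for teacher node $i$ is its position when the nodes are sorted by $|w_j(0)-w_i^*|$. For isotropic Gaussian inputs this is the initial correlation rank measured in [1].

The metric of the flow is
$$|\Theta'|_\eta^2=\sum_j|v'_j|^2+\eta^{-1}\sum_j|w_j'|^2 .$$
Define a radius $h$ and a count $k$ by
$$h=\Big(\frac{\sqrt\eta}{n}\Big)^{1/d},\qquad k=nh^{D}=n^{1/d}\eta^{(d-1)/(2d)},\qquad\text{so that } kh=\sqrt\eta. \tag{2}$$

**Theorem 2 (The law of winners).** For every $\delta>0$ there are $h_0,c,C>0$ such that, if $h\le h_0$ and $k\ge1$, then the following hold with probability at least $1-\delta$.

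1. *Recovery.* The student recovers the teacher, and $\|f-f^*\|\le C(1+\sqrt\eta\,t)^{-3}$ for all $t$.
2. *Number of winners.* For every $i$, we have $ck\le|\mathcal W_i|\le Ck$. In the limit, $c/k\le\sum_{j\in\mathcal W_i}a_j^2\le C/k$.
3. *Identity of winners.* For every $i$ and $R\ge1$, the winners of rank larger than $Rk$ form at most a fraction $CR^{-2/D}$ of $\mathcal W_i$. They carry at most a fraction $CR^{-1/D}$ of its weight.
4. *Nearly shortest path.* In the metric $|\cdot|_\eta$, the trajectory has length at most $C/\sqrt k$. Every global minimizer of $J$ is at distance at least $c/\sqrt k$ from $\Theta(0)$.

Several remarks follow.

**From winner-take-all to mean field.** The hypotheses say that $n^{-2/D}\le\eta\le h_0^{2d}n^2$. Multiplying the output layer by $\alpha$ and using one learning rate corresponds to $\eta=\alpha^{-2}$. The theorem therefore covers the usual scalings, started from small fan-outs.

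| Scaling | $\eta$ | Winners per teacher node, and their median rank |
|---|---|---|
| Slow fan-in weights | $n^{-2/(d-1)}$ | $\Theta(1)$ |
| Equal rates, as in [1] | $1$ | $\Theta(n^{1/d})$ |
| Output multiplier $n^{-1/2}$ | $n$ | $\Theta(n^{(d+1)/(2d)})$ |
| Mean field, small ratio $\epsilon$ | $\epsilon n^2$ | $\Theta(\epsilon^{(d-1)/(2d)}n)$ |

**Where $k$ comes from.** Suppose that the $K$ nearest nodes share a teacher node equally. Growing their fan-outs costs a squared distance of about $1/K$. Moving them onto the teacher node costs about $K(K/n)^{2/D}/\eta$. The two costs balance at $K=k$. The theorem says that the non-convex flow finds this balance.

**Pruning.** Part 2 and Cauchy–Schwarz show that any set of nodes carrying half of a teacher node's weight has at least $ck$ members. So the count is not inflated by negligible winners. Unless duplicates are merged, order $k$ nodes must be kept.

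**Flat minima.** In the limit, $n-O(k)$ nodes have zero fan-out. Their fan-in weights can be changed freely without changing the objective.

### 3.3 Rewinding the winners

The *ticket* is the network formed by the nodes in $\bigcup_i\mathcal W_i$, with their weights reset to time $0$.

**Theorem 3 (Lottery tickets).** If $h_0$ is small enough, then on the event of Theorem 2 the ticket, trained alone, recovers the teacher.

Suppose also that $\eta=n^{-2/D}$, so that the ticket has at most $C$ nodes. Then there is a constant $\epsilon>0$ such that, for large $n$, the ticket reaches $J\le\min J+\epsilon$ by time $C$. If its fan-in weights are redrawn, then with probability at least $1-\delta$ this takes time at least $cn^{2/D}$.

## 4 Conclusion and Future Work

For two-layer ReLU networks, initial overlap does select the winners, and their number follows a power law in the width and the learning-rate ratio. Both facts come from the bias of gradient flow toward nearby minimizers.

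The results concern population gradient flow for networks without biases. The constants depend on $d$, and for equal learning rates the required width is exponential in $d$. We use either a small penalty or a sign constraint to control cancellation between nodes, and we do not prove the law when both are absent. The multi-layer conjecture of [1] is also outside our results.

## 5 Appendix: Proofs

### 5.1 Notation

Put
$$G=J-\lambda\sum_ia_i^*,\qquad \rho=G^{2/3},\qquad \ell(t)=\int_0^t|\dot\Theta|_\eta .$$
Lemma 3 shows that $G\ge0$. All our initializations have $\sum_j a_j\le1$, and $G$ decreases along the flow, so we assume $G\le C$ throughout. Write $|V|^2=\sum_ja_j^2$. Then
$$|V(t)-V(0)|\le\ell,\qquad\sum_j|w_j(t)-w_j(0)|^2\le\eta\ell^2. \tag{3}$$

Assign each student node to a nearest teacher node, and let $I_i$ be the set assigned to $i$. For $j\in I_i$ put
$$r_j=|w_j-w_i^*|,\qquad b_j=a_j-e_i\cdot v_j\ge0 .$$
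Note that $|v_j-a_je_i|^2=2a_jb_j$. Let $N(r)=\#\{j:r_j\le r\}$.

The *wedge* of $j\in I_i$ is the set of $x\in\mathbb S$ where $w_j\cdot x$ and $w_i^*\cdot x$ have different signs. Let $\tau_j=|w_j\cdot x|$ and $s_j=|w_i^*\cdot x|$ on the wedge, and let both be zero elsewhere. Almost everywhere,
$$\sigma_{w_j}=\tau_j+(w_j\cdot x)\mathbf 1_{w_i^*\cdot x>0},\qquad (w_i^*\cdot x)\mathbf 1_{w_j\cdot x>0}=\sigma_{w_i^*}-s_j. \tag{4}$$
We have $\tau_j+s_j\le r_j$, and the wedge lies in the band $\{|w_i^*\cdot x|\le r_j\}$. This band has measure at most $Cr_j$. Bands of widths $r$ and $r'$ around two different teacher nodes meet in measure at most $Crr'$, because the nodes are not parallel.

### 5.2 Lemmas

For a tangent direction $\Theta'=(V',W')$, let $f'$ be the derivative of $f$ along $\Theta'$, and set
$$\Lambda(\Theta')=\langle\xi,f'\rangle+\sum_jz_j\cdot v_j' .$$
We call $\Theta'$ a *descent direction* if $\Lambda(\Theta')\le-G/2$.

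**Lemma 1 (Descent directions).** For almost every $t$ we have $\dot G=-|\dot\Theta|_\eta^2$, and the following hold when $G>0$.

(a) If $\Theta'$ is a descent direction, then
$$\dot G\le-\frac{G^2}{4|\Theta'|_\eta^2},\qquad\dot\ell\le2|\Theta'|_\eta\,\frac{-\dot G}{G}.$$

(b) If fan-out weights $Q$ satisfy $G(Q,W)\le G(V,W)/2$, then $(Q-V,0)$ is a descent direction, and
$$\frac{d}{dt}|V|^2\le|Q|^2\,\frac{-\dot G}{G}.$$

*Proof.* Equation (1) says that $\Lambda(\Theta')=-\langle\dot\Theta,\Theta'\rangle_\eta$. The map $\Theta\mapsto f\in L^2$ is $C^1$. At almost every time, the derivative of a convex function along the curve equals the pairing of the velocity with any subgradient, as one sees by comparing left and right difference quotients. Hence $\dot G=\Lambda(\dot\Theta)=-|\dot\Theta|_\eta^2$.

For (a), Cauchy–Schwarz gives $|\dot\Theta|_\eta\ge G/(2|\Theta'|_\eta)$, and both bounds follow.

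For (b), convexity in $V$ gives $\Lambda(Q-V,0)\le G(Q,W)-G\le-G/2$. Therefore
$$\frac{d}{dt}|V|^2=2Q\cdot\dot V+2\Lambda(Q-V,0)\le2|Q||\dot\Theta|_\eta-G\le\frac{|Q|^2|\dot\Theta|_\eta^2}{G}.\qquad\blacksquare$$

In particular, the flow stops if $G$ reaches zero.

**Lemma 2 (Test functions).** Let $s=(d+2)/2$. If $\Psi:\mathbb S\to\mathbb R^p$ is the sum of a smooth even function and a linear function, then
$$\Big|\sum_jv_j\cdot\Psi(w_j)-\sum_iv_i^*\cdot\Psi(w_i^*)\Big|\le C\|\Psi\|_{H^s}\|E\|,$$
where $H^s$ is the Sobolev space on $\mathbb S$.

*Proof.* The operator $g\mapsto\int_{\mathbb S}g(x)\sigma_w(x)\,dx$ multiplies spherical harmonics of degree $l$ by a number $\mu_l$. It is known that $\mu_1\ne0$, and that $|\mu_l|\ge c(1+l)^{-s}$ for even $l$ [16, Appendix D]. So $\Psi$ is the image of some $g$ with $\|g\|_{L^2}\le C\|\Psi\|_{H^s}$. The quantity to be bounded is $|\int g\cdot E\,dx|$, and Cauchy–Schwarz applies. ∎

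**Lemma 3 (Concentration of weight).** For a suitable $\lambda_0>0$, the following hold.

(a) $\|E\|\le2G$ and $\sum_j(a_jr_j^2+b_j)\le CG$.

(b) The matrices $M_i=\sum_{j\in I_i}v_jw_j^\top-v_i^*w_i^{*\top}$ satisfy $|M_i|\le CG$. Also $|\sum_{j\in I_i}a_j-a_i^*|\le CG$.

(c) For every $r>0$, $\sum_{r_j>r}a_j\le CGr^{-3/2}$. Consequently,
$$\sum_ja_jr_j\le C\rho,\qquad\sum_{r_j\le r}a_jr_j^2\le CG\sqrt r .$$

*Proof.* (a) By Assumption 1 and Gordan's alternative, there is a matrix $L$ with $e_i\cdot Lw_i^*>0$ for all $i$. Choose smooth even functions $\chi_i:\mathbb S\to[0,1]$, supported in small disjoint caps around $\pm w_i^*$. Require $\chi_i(w_i^*)=1$, and $1-\chi_i(w)\ge c|w-w_i^*|^2$ on the cap around $w_i^*$. For a small constant $\epsilon>0$ set
$$\Psi(w)=\epsilon Lw+\sum_i\chi_i(w)\big(e_i-\epsilon\operatorname{sign}(w\cdot w_i^*)Lw\big).$$
This is a linear function plus an even one, and $\Psi(w_i^*)=e_i$. We bound it in three regions.

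* On the cap around $w_i^*$, $\Psi=\chi_ie_i+(1-\chi_i)\epsilon Lw$. So $|\Psi|\le1-(1-\chi_i)/2$.
* On the cap around $-w_i^*$, $\Psi=\chi_ie_i+(1+\chi_i)\epsilon Lw$ and $e_i\cdot Lw\le-c$. So $|\Psi|^2\le\chi_i^2-2c\epsilon\chi_i+C\epsilon^2\le1-c\epsilon$.
* Elsewhere, $|\Psi|\le1/2$.

Thus $|\Psi(w_j)|\le1-cr_j^2$. For $v_j\ne0$, the quantity $a_j-v_j\cdot\Psi(w_j)$ is therefore at least $ca_jr_j^2$. It is also at least $\frac12a_j|v_j/a_j-\Psi(w_j)|^2$. Since $|\Psi(w_j)-e_i|\le Cr_j$ for $j\in I_i$, it is at least $c(a_jr_j^2+b_j)$. Summing over $j$ and using Lemma 2,
$$\sum_ja_j-\sum_ia_i^*\ge c\sum_j(a_jr_j^2+b_j)-C_0\|E\|.$$
In the signed setting, take $\lambda_0=1/(2C_0)$, and (a) follows. In the nonnegative setting $G=\|E\|$, and the left side is at most $C\|E\|$ by Lemma 2 with $\Psi=1$.

(b) For any matrix $L'$ of norm one, take a smooth even $\Psi$ that equals $L'w$ near $w_i^*$ and vanishes near the other teacher nodes. By (a), the nodes outside these neighborhoods have total weight at most $CG$. So Lemma 2 gives $|M_i|\le CG$. The second claim follows from (a) and
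$$e_i^\top M_iw_i^*=\sum_{j\in I_i}(a_j-b_j)(1-r_j^2/2)-a_i^*.$$

(c) By (a) we may assume that $r$ is small. Let $\chi$ be an even cutoff at scale $r$, with values in $[0,1]$, equal to $1$ at $\pm w_i^*$ and supported within distance $r$ of these points. Its $H^l$ norm is at most $C_lr^{D/2-l}$ for integers $l\ge0$. Interpolation gives $\|\chi\|_{H^s}\le Cr^{-3/2}$.

Apply Lemma 2 to $\chi e_i$. The nodes near $-w_i^*$ have weight at most $CG$ by (a), so
$$\sum_{j\in I_i,\ r_j\le r}a_j\ge a_i^*-CGr^{-3/2}.$$
Subtracting this from (b) gives the tail bound. The two consequences follow by integrating the tail bound, using $\sum_ja_j\le C$ for the first. ∎

By (a) and (b), the points with $G=0$ are exactly the limit states in the definition of recovery.

**Lemma 4 (Moving toward the teacher).** There is a constant $r_0>0$ with the following property. For each $i$, let $S_i\subset\{j\in I_i:r_j\le r_0\}$ satisfy $\kappa_i:=a_i^*/\sum_{j\in S_i}a_j\le2$. For $j\in S_i$ put
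$$q_j=\kappa_ia_j(w_i^*\cdot w_j)e_i,\qquad w_j'=\kappa_iP^\perp_{w_j}w_i^* .$$
Put $q_j=0$ and $w'_j=0$ for all other nodes. Then $(Q-V,W')$ is a descent direction.

*Proof.* The constants in this proof do not depend on $r_0\le1/2$. By (4),
$$f'=-E-\sum_ie_iU_i+Z,$$
where
$$U_i=\kappa_i\sum_{j\in S_i}a_js_j,\qquad Z=\sum_i\sum_{j\in S_i}(v_j-a_je_i)(w_j'\cdot x)\mathbf 1_{w_j\cdot x>0}.$$
By Cauchy–Schwarz and Lemma 3,
$$\|Z\|\le C\sum_{r_j\le r_0}\sqrt{a_jb_j}\,r_j\le CGr_0^{1/4}.$$
Also $\langle\xi,E\rangle=\|E\|$ and $\sum_j\Omega(q_j)\le\lambda\sum_ia_i^*$. Hence
$$\Lambda(Q-V,W')\le-G+CGr_0^{1/4}-\sum_i\langle\xi,e_iU_i\rangle .$$
It suffices to prove $\langle\xi,e_iU_i\rangle\ge-CG\sqrt{r_0}$ and then take $r_0$ small. Fix $i$, and let
$$P=\sum_{j\in I_i}a_j\tau_j,\qquad P_S=\sum_{j\in S_i}a_j\tau_j,\qquad\text{so that }P\ge P_S\ge0.$$

*Step 1: wedge geometry.* Write $x=w_i^*\sin\alpha+y\cos\alpha$ with $y\perp w_i^*$ a unit vector. On the band, the measure is comparable to $d\alpha\,dy$. For fixed $y$ and $j\in S_i$, we have $w_j\cdot x=A_j\sin(\alpha-\alpha_j)$ with $A_j\in[1/2,1]$. The wedge of $j$ is the interval between $0$ and $\alpha_j$.

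Take $j,j'\in S_i$. If $\alpha_j$ and $\alpha_{j'}$ have opposite signs, the two wedges do not meet on this meridian. Otherwise let $\beta=\min(|\alpha_j|,|\alpha_{j'}|)$. Then
$$\int s_js_{j'}\,d\alpha\le\frac{\beta^3}3,\qquad\int\tau_j\tau_{j'}\,d\alpha\ge c\int_0^\beta(\beta-\alpha)^2d\alpha=\frac{c\beta^3}3 .$$
Thus $\|U_i\|\le C\|P_S\|$.

The same coordinates give $\int\tau_j\pi\ge cr_j^2$. Since $P_S$ is supported in a band of width $r_0$, Cauchy–Schwarz gives
$$\sum_{j\in S_i}a_jr_j^2\le C\sqrt{r_0}\,\|P_S\|. \tag{5}$$

*Step 2: the rest of the residual.* By (4), $e_i\cdot E=P+F$, where
$$F=-\sum_{j\in I_i}b_j\tau_j+\sum_{i'}(e_i\cdot M_{i'}x)\mathbf 1_{w^*_{i'}\cdot x>0}+\sum_{j'\notin I_i}(e_i\cdot v_{j'})\tau_{j'} .$$
The first two sums are bounded pointwise by $CG$. For $j\in I_i$ and $j'\notin I_i$, the bound on intersections of bands gives $\langle\tau_{j'},\tau_j+s_j\rangle\le Cr_j^2r_{j'}^2$. With Lemma 3(a), this yields $\langle|F|,\tau_j+s_j\rangle\le CGr_j^2$. By (5),
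$$|\langle F,P_S\rangle|+|\langle F,U_i\rangle|\le\zeta\|P_S\|,\qquad\zeta:=CG\sqrt{r_0}.$$
It follows that
$$\|P_S\|^2\le\langle P,P_S\rangle=\langle e_i\cdot E-F,P_S\rangle\le(\|E\|+\zeta)\|P_S\|.$$

*Step 3: conclusion.* If $\|E\|\le\zeta$, then $|\langle\xi,e_iU_i\rangle|\le C\|P_S\|\le2C\zeta$. Otherwise $\xi=E/\|E\|$ and $\|P_S\|\le2\|E\|$. Since $\langle P,U_i\rangle\ge0$,
$$\langle\xi,e_iU_i\rangle\ge\frac{\langle F,U_i\rangle}{\|E\|}\ge-2\zeta.\qquad\blacksquare$$

Lemma 4 lets us decide separately for each nearby node whether to move it or to shrink it. We choose the cheaper option.

**Lemma 5 (A short descent direction).** There is a constant $C_1\ge1$ such that, whenever $0<C_1\rho\le r\le r_0$, some descent direction satisfies
$$|\Theta'|_\eta^2\le C\Big[\frac{\rho}{\sqrt\eta}+G\max_ja_j+\Big(\frac\rho r\Big)^3|V|^2+\frac{N(r)\,r^2}{\eta}\Big]. \tag{6}$$

*Proof.* Let $S_i$ consist of those $j\in I_i$ with $r_j\le r$, together with those with $r_j\le\min(r_0,\sqrt\eta\,a_j)$. For large $C_1$, Lemma 3(b,c) gives $|\kappa_i-1|\le C(\rho/r)^{3/2}\le1$. So Lemma 4 applies. There are four contributions to the squared norm.

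* For $j\in S_i$, we have $|q_j-v_j|\le|\kappa_i-1|a_j+a_jr_j^2+\sqrt{2a_jb_j}$. The squares sum to at most $C(\rho/r)^3|V|^2+CG\max_ja_j$.
* Moving the nodes with $r_j\le r$ costs at most $4N(r)r^2/\eta$.
* A node with $r<r_j\le r_0$ is either moved or shrunk, at cost at most $4\min(r_j^2/\eta,\,a_j^2)\le4a_jr_j/\sqrt\eta$. The total is at most $C\rho/\sqrt\eta$ by Lemma 3(c).
* Shrinking the nodes with $r_j>r_0$ costs at most $CG\max_ja_j$ by Lemma 3(a). ∎

### 5.3 Theorem 1

*Proof.* Choose a constant $G_1>0$ such that $r=\sqrt\rho$ is admissible in Lemma 5 whenever $0<G\le G_1$.

Suppose first that $G\ge G_1$ and $\eta\ell^2\le Kr_1^2/2$. By (3), at least $K/2$ nodes are still within $2r_1$ of each teacher node. Let $Q$ divide each $v_i^*$ equally among them. Then $|Q|^2\le C/K$, and $G(Q,W)\le Cr_1\le G_1/2$ if $r_1$ is small.

Since $\log(G(0)/G_1)\le C$, Lemma 1(b) gives $|V|^2\le C/K$. Lemma 1(a) then gives $\ell^2\le C/K$ and $\dot G\le-cK$. For large $K_0$ this implies $\eta\ell^2\le Kr_1^2/4$. By continuity the assumed bound on $\ell$ persists, and $G$ reaches $G_1$ by time $C/K$.

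From then on, (6) with $r=\sqrt\rho$ gives $|\Theta'|^2_\eta\le C_{n,\eta}\,G^{2/3}$, where this constant may depend on $n$ and $\eta$. By Lemma 1(a), $G\to0$ and the trajectory has finite length. So it converges to a point with $G=0$. ∎

### 5.4 Theorem 2

*Proof.* We show that $\ell(\infty)^2\le C/k$, and then deduce the four claims.

**The initialization.** For each $i$, fix an orthonormal basis $y_1,\dots,y_D$ of $w_i^{*\perp}$. The *satellites* of $w_i^*$ at scale $r$ are the $2D$ caps of radius $r/(4D)$ centered at $\sqrt{1-r^2}\,w_i^*\pm ry_l$. Let $r_*$ be a constant much smaller than the distances between teacher nodes. Let $\epsilon_0>0$ be a constant fixed in Stage 2; it will not depend on the constants $A,A_1,B$ below.

For $A$ large and $h_0$ small, the following hold with probability at least $1-\delta$.

* **(I1)** For all $r\ge h$, at most $Anr^D$ nodes start within distance $r$ of the teacher nodes.
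* **(I2)** For all dyadic $r\in[Ah,r_*]$, each satellite at scale $r$ starts with at least $cnr^D$ nodes.
* **(I3)** Each cap of radius $\epsilon_0$ starts with at least $cn$ nodes.

Indeed, at scale $2^lh$ the counts are binomial with means of order $2^{lD}k\ge2^{lD}$. The Chernoff bounds for (I1) and (I2) are summable over $l$, and the sum tends to zero as $A\to\infty$. For (I3), use a finite net and $n\ge h_0^{-D}$.

**Stage 1: $\rho\ge A_1h$.** Here $A_1$ is a large constant. Choose a dyadic $r\in(c_1\rho/2,c_1\rho]$, where $c_1$ is a small constant. Then $r\in[Ah,r_*]$ if $A_1\ge2A/c_1$. Suppose that so far
$$\eta\ell^2\le c_2\,n\rho^{D+2}, \tag{7}$$
where $c_2$ is a small constant. By (3) and (I2), at least half of the initial nodes of each satellite have moved by at most $r/(4D)$.

Average the current positions of these nodes within each satellite. The tangential parts of the $2D$ averages are within $r/(2D)$ of the points $\pm ry_l$. Every nonzero tangent vector has positive inner product with one of them, so their convex hull contains $0$. This gives probability weights $\gamma_j\le C/(nr^D)$, on nodes within $2r$ of $w_i^*$, such that $\sum_j\gamma_jw_j$ is parallel to $w_i^*$. In particular $|\sum_j\gamma_jw_j-w_i^*|\le2r^2$. By (4) and $\|\tau_j\|\le Cr_j^{3/2}$,
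$$\Big\|\sum_j\gamma_j\sigma_{w_j}-\sigma_{w_i^*}\Big\|\le Cr^{3/2}.$$

Set $q_j=\gamma_jv_i^*$, for every $i$. For small $c_1$ we get
$$G(Q,W)\le Cr^{3/2}\le G/2,\qquad|Q|^2\le\frac{C}{n\rho^D}.$$
Integrate Lemma 1(b), and then Lemma 1(a), using $dG/G=\frac32\,d\rho/\rho$ and $|V(0)|^2\le1/n$. This gives
$$|V|^2\le\frac{C}{n\rho^D},\qquad\ell^2\le\frac{C}{n\rho^D}. \tag{8}$$

Since $\eta=n^2h^{2d}$, (8) implies $\eta\ell^2\le C(h/\rho)^{2d}\,n\rho^{D+2}$. For large $A_1$ this is (7) with $c_2/2$ in place of $c_2$. As (7) holds at time $0$, it holds throughout the stage by continuity.

Finally, $n\rho^d\ge nh^d=\sqrt\eta$, so the descent direction $\Theta'=(Q-V,0)$ satisfies
$$|\Theta'|_\eta^2\le C\rho/\sqrt\eta. \tag{9}$$
By Lemma 1(a), $\dot G\le-c\sqrt\eta\,G^{4/3}$. So the stage ends in finite time. At its end we have $k\ell^2\le C$ and $T\le C$, where
$$T:=\sqrt\eta\,t\,G^{1/3}.$$
These two bounds are trivial if the stage is empty.

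**Stage 2: $0<\rho\le A_1h$.** Let $B$ be a large constant. The constants $C$ in this stage do not depend on $B$, and $h_0$ is chosen after $B$. Suppose that so far
$$k\ell^2\le B^{d+1}. \tag{10}$$
By (2) and (3),
$$|V|^2\le\frac{4B^{d+1}}k,\qquad\sum_j|w_j(t)-w_j(0)|^2\le n(Bh)^{d+1}. \tag{11}$$
A node within $Bh$ of a teacher node either started within $2Bh$ of it or has moved by more than $Bh$. So (I1) and (11) give
$$N(Bh)\le CB^Dk. \tag{12}$$

Apply Lemma 5 with $r=\sqrt{Bh\rho}$. For large $B$ and small $h_0$ we have $C_1\rho\le r\le Bh\le r_0$. Using $(\rho/r)^3\le\rho/(Bh)$ and $kh=\sqrt\eta$, we obtain
$$|\Theta'|_\eta^2\le CB^d\frac{\rho}{\sqrt\eta}+C_2\,G\max_ja_j, \tag{13}$$
where $C_2$ is the constant in (6).

*No fan-out grows fast for long.* Let $g(w)=|\phi(w)|-\lambda$ in the signed setting, and $g(w)=-\phi(w)$ in the nonnegative setting. The function $g$ is bounded and Lipschitz, uniformly in time. By (1), at almost every time,
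$$\dot a_j\le\max(g(w_j),0),\qquad|\dot v_j|\ge g(w_j).$$

Put $\epsilon_1=1/(24C_2)$. If $\max g\ge\epsilon_1$, then $g\ge\epsilon_1/2$ on a cap of some constant radius, which we call $2\epsilon_0$. By (I3) and (11), this cap currently contains at least $cn$ nodes if $h_0$ is small. In that case $|\dot\Theta|_\eta\ge c\sqrt n$. So in all cases $\max g\le\epsilon_1+C|\dot\Theta|_\eta/\sqrt n$, and therefore
$$\max_ja_j\le\frac1n+\epsilon_1t+\frac{C\ell}{\sqrt n}\le\epsilon_1t+\frac{CB^{(d+1)/2}}{k}.$$

We have $G/k=h\sqrt\rho\cdot\rho/\sqrt\eta$ and $tG=T\rho/\sqrt\eta$. For small $h_0$, (13) therefore becomes
$$|\Theta'|_\eta^2\le\Big(C_3B^d+\frac T{24}\Big)\frac\rho{\sqrt\eta}.$$
Whenever $T\ge24C_3B^d$, the right side is at most $tG/12$. Lemma 1(a) then gives $\dot G\le-3G/t$, so $T$ is nonincreasing at such times. Hence $T\le CB^d$, and
$$|\Theta'|_\eta^2\le CB^d\rho/\sqrt\eta. \tag{14}$$

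*Closing the estimate.* By Lemma 1(a) and (14), the length of this stage is at most
$$C\int_0^{A_1h}\Big(\frac{B^d\rho}{\sqrt\eta}\Big)^{1/2}\frac{d\rho}\rho\le C\Big(\frac{B^d}k\Big)^{1/2}.$$
Adding Stage 1 gives $k\ell^2\le CB^d$. Fix $B$ so large that this is at most $B^{d+1}/2$. By continuity, (10) holds for all time. From now on constants may depend on $B$.

**Part 1.** The trajectory has finite length, so it converges. By (9) and (14), $\dot G\le-c\sqrt\eta\,G^{4/3}$ at almost every time. Thus $G\le C(1+\sqrt\eta\,t)^{-3}$. Lemma 3 gives the error bound and recovery.

**Part 2.** Let $t\to\infty$ in (11) and (12). This gives $|\mathcal W_i|\le Ck$ and $\sum_ja_j^2\le C/k$. The two lower bounds follow from
$$(a_i^*)^2=\Big(\sum_{j\in\mathcal W_i}a_j\Big)^2\le|\mathcal W_i|\sum_{j\in\mathcal W_i}a_j^2 .$$

**Part 3.** By (11),
$$\sum_{j\in\mathcal W_i}|w_j(0)-w_i^*|^2\le Ckh^2. \tag{15}$$
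We may assume $R\ge A$. By (I1), a node of rank larger than $Rk$ starts at distance more than $(R/A)^{1/D}h$. By (15), there are at most $CkR^{-2/D}$ such winners. By Cauchy–Schwarz and Part 2, their total weight is at most $CR^{-1/D}$.

**Part 4.** The upper bound is (10). For the lower bound, take any global minimizer, and let $K$ be the number of its nodes located at $w_1^*$.

If $K\le2Ak$, its fan-out weights have norm at least $a_1^*/\sqrt{2Ak}$. In contrast, $|V(0)|\le n^{-1/2}=h^{D/2}/\sqrt k$, which is less than half of this for small $h_0$.

If $K>2Ak$, then by (I1) at least $Ak$ of these nodes started farther than $h$ from $w_1^*$. The squared distance is then at least $Akh^2/\eta=A/k$. ∎

### 5.5 Theorem 3

*Proof.* By (15) and Part 2 of Theorem 2, at least half of each $\mathcal W_i$ starts within $Ch$ of $w_i^*$. Let $K=\lceil\min_i|\mathcal W_i|/2\rceil$. Then $K\ge ck=c\sqrt\eta/h$. For small $h_0$ we have $Ch\le r_1$ and $K\ge K_0\sqrt\eta$. The initial fan-outs satisfy $\sum_ja_j\le1$ and $\sum_ja_j^2\le1/n\le1/K$. So Theorem 1 applies to the ticket.

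Now let $\eta=n^{-2/D}$, so that $k=1$ and the ticket has at most $C$ nodes. There is a constant $r_2>0$ such that, with probability at least $1-\delta$, no redrawn node starts within $r_2$ of $w_1^*$. By Lemma 3(b,c), there is a constant $\epsilon>0$ such that $G\le\epsilon$ forces some node to lie within $r_2/2$ of $w_1^*$.

By (3), the redrawn network therefore needs $\ell^2\ge r_2^2/(4\eta)$ to reach $G\le\epsilon$. On the other hand,
$$\ell^2\le t\int_0^t|\dot\Theta|_\eta^2\le tG(0)\le Ct.$$
Hence $t\ge c/\eta=cn^{2/D}$.

For the rewound ticket, repeat the first part of the proof of Theorem 1 with $\epsilon$ in place of $G_1$, adjusting $r_1$ and $K_0$ accordingly. Its hypotheses hold for large $n$, because $h\to0$. It shows that $G$ reaches $\epsilon$ by time $C$. ∎
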